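# A Short Proof of Convergence of the Horn–Schunck Optical Flow Algorithm in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Tarnec, Destrempes, Cloutier, and Garcia proved that the discrete Horn–Schunck system in dimension $n\ge1$ has a unique solution exactly when the intensity gradients span $\mathbb R^n$, and that the Horn–Schunck iterations then converge to it. They assume that the averaging weights of the discrete Laplacian are nonnegative and symmetric, sum to one at each point, and define a connected graph. We give a short proof of their theorem under the same hypotheses. Expanding one square shows that the squared error decreases at each step by an explicit sum of squares. Each of these squares must tend to zero, and connectedness then forces the error to tend to zero. No eigenvalue, compactness argument, equality case of an inequality, or fixed point theorem is needed.

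**Key words.** optical flow, Horn–Schunck algorithm, iterative methods, Lyapunov function

**AMS subject classifications.** 68U10, 65F10, 65N22

## 1. Introduction

Optical flow is the apparent motion seen in a sequence of images. The Horn–Schunck (HS) method [1] estimates it by minimizing a quadratic energy that balances conservation of brightness against smoothness of the motion. The discretized problem is a linear system, which the method solves by repeating two local operations: average the current field over the neighbors of each point, then correct the average along the intensity gradient.

The convergence of these iterations was established by Le Tarnec, Destrempes, Cloutier, and Garcia [4, Theorem 4.1]. Their theorem covers every dimension $n$ and every symmetric averaging rule with a connected graph, provided that the gradients span $\mathbb R^n$. Its difficulty is that one iteration need not be a strict contraction in the Euclidean norm. A point detects error only along its own gradient, so information from distant points has to be combined.

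The purpose of this paper is to give a simpler proof of that theorem. We compute the exact amount by which the squared error decreases, and we compare the new error at a point with the *old* error at its neighbors. The resulting identity gives convergence directly. Applied to a constant sequence, the same argument gives existence and uniqueness of the solution.

Section 2 sets up the problem, and section 3 discusses earlier proofs and the origin of the ideas used here. The theorem is stated in section 4 and proved in section 5. The rest is not needed for the proof: section 6 checks the hypotheses for the usual stencils, and Appendix A treats convergence when the gradients do not span $\mathbb R^n$.

## 2. Statement of the problem

Let $\Lambda$ be a finite lattice with $N$ points. At each $i\in\Lambda$ we are given the spatial gradient $g_i=\nabla I_i\in\mathbb R^n$ and the time derivative $b_i=I_{t,i}\in\mathbb R$ of the intensity. A *field* is a family $u=(u_i)_{i\in\Lambda}$ of vectors of $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ and set $\|u\|^2=\sum_i|u_i|^2$.

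Given weights $\lambda_{ij}\ge0$, the local average of a field is

$$
M(u)_i=\sum_{j\in\Lambda}\lambda_{ij}u_j, \tag{2.1}
$$

and the discrete Laplacian is $\kappa(M(u)-u)$, where $\kappa>0$. Let $\mu>0$ be the weight of the smoothness term, and put $\alpha=\mu\kappa$. The HS system is

$$
\alpha\big(M(u)_i-u_i\big)=(g_i\cdot u_i+b_i)\,g_i,\qquad i\in\Lambda. \tag{2.2}
$$

It has $nN$ linear equations and $nN$ unknowns. Starting from an arbitrary field $u^0$, the HS iterations are

$$
u_i^{k+1}=M(u^k)_i-\frac{g_i\cdot M(u^k)_i+b_i}{\alpha+|g_i|^2}\,g_i,\qquad i\in\Lambda. \tag{2.3}
$$

These are equations (2.5) and (2.9) of [4].

## 3. Previous proofs

Two proofs for $n=2$ were proposed in [5] and [3]; errors in both are identified in [4, section 3 and Appendix D]. The proof in [4] is the only complete one known to us. (The algorithm is also analyzed in the thesis [9], which we have not compared with the present argument.)

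In [4], the linear part of (2.3) is factored as $PM$. Each factor is shown to be nonexpansive, and its equality case is determined, by Jensen's inequality for $M$ and by an orthogonal decomposition for $P$. The equality cases are followed along paths through as many as $N$ iterations, which gives $\|(PM)^Nu\|<\|u\|$ for $u\neq0$. Compactness of the sphere makes this bound uniform, and a fixed point theorem for maps with a contracting power finishes the proof. Below, identity (5.3) replaces both equality analyses, the induction along paths involves one edge at a time, and the last two steps disappear.

Matrix theory offers another route. One can write the system matrix as $B-C$ with $C=\alpha M$, show that $B-C$ and $B+C$ are both positive definite, and apply the Householder–John theorem (see [2]) to obtain that $B^{-1}C$ has spectral radius less than one. This calls for two definiteness arguments, that theorem, and the spectral radius criterion for convergence. Our proof uses none of these.

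The ingredients of our proof have precedents. Deducing convergence of a linear iteration from a decreasing quadratic form is classical; see Stein [10]. So is spreading a property along the edges of a connected graph, as in Taussky [11] and in [4] itself. The closest argument we know is that of Nedić, Ozdaglar, and Parrilo [8, Lemma 3], who use the decrease of the squared error for averaging followed by projection onto convex sets. They bound the averaging step by convexity and then obtain agreement between neighbors from estimates on products of stochastic matrices. Nedić and Liu [7] quantify the decrease due to averaging, and Mou, Liu, and Morse [6] study the analogue of our error recursion with orthogonal projections. Both [6] and [8] assume $\lambda_{ii}>0$ at every point, which fails in the interior of the HS lattice. Our contribution is the form of identity (5.3) and the short deduction of the theorem from it.

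## 4. Statement of the main result

Write $i\sim j$ when $\lambda_{ij}>0$, and let $G$ be the graph on $\Lambda$ with these edges. The hypotheses are those of [4]:

- **(H1)** The weights are symmetric: $\lambda_{ij}=\lambda_{ji}$.
- **(H2)** Each row of weights sums to one: $\sum_j\lambda_{ij}=1$.
- **(H3)** Any two points are joined by a path in $G$.

**Theorem 4.1** (Le Tarnec, Destrempes, Cloutier, and Garcia [4]). *Assume (H1), (H2), and (H3).*

- *If the vectors $g_i$ span $\mathbb R^n$, then (2.2) has exactly one solution, and the iterations (2.3) converge to it from every initial field.*
- *If they do not span $\mathbb R^n$, then (2.2) does not have a unique solution.*

## 5. Proof of the main result

We first rewrite the iteration. Let $t$ be the fraction in (2.3). Taking the scalar product of (2.3) with $g_i$ gives $g_i\cdot u_i^{k+1}+b_i=(\alpha+|g_i|^2)t-|g_i|^2t=\alpha t$. Hence

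$$
\alpha\big(M(u^k)_i-u_i^{k+1}\big)=(g_i\cdot u_i^{k+1}+b_i)\,g_i. \tag{5.1}
$$

**Lemma 5.1.** *Assume (H1), (H2), and (H3), and suppose that the $g_i$ span $\mathbb R^n$. Then $e^k\to0$ for every sequence of fields satisfying*

$$
\alpha\big(M(e^k)_i-e_i^{k+1}\big)=(g_i\cdot e_i^{k+1})\,g_i,\qquad i\in\Lambda,\ k\ge0. \tag{5.2}
$$

*Proof.* Expanding the square and using (H2), we have

$$
\sum_j\lambda_{ij}\,|e_j^k-e_i^{k+1}|^2
=\sum_j\lambda_{ij}|e_j^k|^2-|e_i^{k+1}|^2-2\,e_i^{k+1}\cdot\big(M(e^k)_i-e_i^{k+1}\big).
$$

By (5.2), the last scalar product equals $(g_i\cdot e_i^{k+1})^2/\alpha$. Sum over $i$. Since $\sum_i\lambda_{ij}=1$ by (H1) and (H2), we get

$$
\|e^k\|^2-\|e^{k+1}\|^2=\sum_{i,j}\lambda_{ij}\,|e_j^k-e_i^{k+1}|^2+\frac2\alpha\sum_i(g_i\cdot e_i^{k+1})^2. \tag{5.3}
$$

Thus $\|e^k\|^2$ is nonincreasing, so it converges and the left side of (5.3) tends to zero. Every term on the right is nonnegative and therefore tends to zero:

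$$
g_i\cdot e_i^k\to0\ \text{ for all } i,\qquad\qquad e_j^k-e_i^{k+1}\to0\ \text{ whenever } i\sim j. \tag{5.4}
$$

Fix $p\in\Lambda$. By the first limit, the property "$g_p\cdot e_i^k\to0$" holds at $i=p$. By the second, it passes from any point $i$ to each neighbor $j$. By (H3), it holds at every $i$. Since $p$ is arbitrary and the $g_p$ span $\mathbb R^n$, it follows that $e_i^k\to0$ for every $i$. ∎

*Proof of Theorem 4.1.* Suppose that the $g_i$ span $\mathbb R^n$. If $e$ solves (2.2) with all $b_i=0$, then the constant sequence $e^k=e$ satisfies (5.2), so $e=0$ by the lemma. The square system (2.2) therefore has exactly one solution $u^*$. Subtracting (2.2) from (5.1) shows that $e^k=u^k-u^*$ satisfies (5.2). Hence $u^k\to u^*$.

If the $g_i$ do not span $\mathbb R^n$, choose $w\ne0$ orthogonal to all of them. By (H2), adding $w$ to every $u_i$ changes neither side of (2.2), so a solution cannot be unique. ∎

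*Remark.* The geometric rate implicit in [4] also follows when the $g_i$ span $\mathbb R^n$. The error is $T^ke^0$ for a fixed matrix $T$, and it tends to zero for every $e^0$. Thus $T^k\to0$, and some power of $T$ has norm at most $1/2$.

## 6. Verification of the hypotheses

The hypotheses are checked in [4, section 7] for a family of stencils that includes the original one. We give a brief verification for completeness.

Let $\Lambda=\prod_{\ell=1}^n\{0,\dots,N_\ell-1\}$, and let $f:\mathbb Z^n\to\Lambda$ replace each coordinate by the nearest value in its allowed range. The map $f$ implements the Neumann boundary condition. The stencils in question are

$$
M(u)_i=\sum_{s\in\{-1,0,1\}^n\setminus\{0\}}\gamma_{r(s)}\,u_{f(i+s)}, \tag{6.1}
$$

where $r(s)$ is the number of nonzero coordinates of $s$, and where $\gamma_r\ge0$, $\gamma_1>0$, and $\sum_{s\ne0}\gamma_{r(s)}=1$. The choice made in [1] is $n=2$, $\gamma_1=1/6$, $\gamma_2=1/12$.

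**Proposition 6.1.** *The weights of (6.1) satisfy (H1), (H2), and (H3). Moreover, $\lambda_{pp}>0$ at the corner $p=(0,\dots,0)$.*

*Proof.* Let $\varepsilon_\ell$ be the $\ell$th coordinate vector, and define $(T_\ell u)_i=u_{f(i+\varepsilon_\ell)}+u_{f(i-\varepsilon_\ell)}$. For $i\ne j$, the $(i,j)$ entry of $T_\ell$ is $1$ if $j=i\pm\varepsilon_\ell$ and $0$ otherwise, so $T_\ell$ is symmetric. Because $f$ treats the coordinates separately, the $T_\ell$ commute and

$$
M=\sum_{\emptyset\ne S\subset\{1,\dots,n\}}\gamma_{\operatorname{Card}(S)}\prod_{\ell\in S}T_\ell .
$$

This gives (H1). The normalization of the $\gamma_r$ is (H2). Since $\gamma_1>0$, nearest neighbors in $\Lambda$ are adjacent in $G$, which gives (H3). Finally, $f(p-\varepsilon_1)=p$, so $\lambda_{pp}\ge\gamma_1$. ∎

## 7. Conclusion

Under (H1), (H2), and (H3), the convergence theorem of [4] follows from the single identity (5.3). One group of squares in that identity makes the error vanish along the local gradient, and the other carries this information from each point to its neighbors. When the gradients span $\mathbb R^n$, the whole error must vanish.

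## Appendix A

We show that, for the stencils (6.1), the spanning condition is needed for uniqueness but not for convergence.

**Proposition A.1.** *Assume (H1), (H2), and (H3), and suppose that $\lambda_{pp}>0$ for some $p$. Then, for arbitrary gradients and any initial field, the iterations (2.3) converge to a solution of (2.2).*

*Proof.* Let $W$ be the span of the $g_i$, and write $u_i^k=v_i^k+h_i^k$ with $v_i^k\in W$ and $h_i^k\in W^\perp$. Then $v^k$ satisfies (2.3), and $h^{k+1}=M(h^k)$. By Theorem 4.1 applied in $W$, the fields $v^k$ converge to a solution of (2.2). (If $W=\{0\}$, this is trivial.)

The sequence $h^k$ satisfies (5.2). Since (5.4) was derived without the spanning condition, $h_j^k-h_i^{k+1}\to0$ whenever $i\sim j$. In particular, $h_p^{k+1}-h_p^k\to0$. The decomposition

$$
h_j^k-h_p^k=(h_j^k-h_i^{k+1})+(h_i^{k+1}-h_p^{k+1})+(h_p^{k+1}-h_p^k)
$$

shows that the property "$h_i^k-h_p^k\to0$" passes from $i$ to each neighbor $j$. It holds at $p$, hence everywhere by (H3).

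By (H1) and (H2), $\sum_ih_i^k$ does not depend on $k$. Therefore every $h_i^k$ tends to the same vector $w=N^{-1}\sum_jh_j^0\in W^\perp$. As in section 5, adding $w$ at every point to a solution of (2.2) gives a solution. ∎

The extra assumption cannot simply be dropped. With two points, $\lambda_{12}=\lambda_{21}=1$, and $g_1=g_2=0$, each iteration exchanges $u_1$ and $u_2$.
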